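\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}

\title{Amnesty in The Traitors: The Square-Root Law Requires Almost Perfect
Loyalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{The Traitors}, as in Mafia without detectives, \(m\) informed Traitors
hide among \(n\) players. When the Traitors care only about their side, the
Faithful cannot improve on random elimination, and the critical number of
Traitors is of order \(\sqrt n\). We show that this law depends on almost
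perfect loyalty. Let a Traitor receive \(1\) for surviving to a win of their
side, and \(\theta\) if their side wins without them. Suppose that the Faithful
follow an announced protocol and that the Traitors, unable to make binding
agreements, avoid dominated strategies. We give an \emph{amnesty protocol},
using only banishment votes, under which the Traitors confess and incriminate
one another. For \(\theta = 0\), \(m \geq 3\) and \(n \geq 2m + 5\), the
Faithful win with probability arbitrarily close to one, and for
\(n \geq 2m + 7\) they do so in a sequential equilibrium of the whole game. This
covers the typical televised configurations, where random elimination gives
them at most 38\%. For fixed \(0 < \theta < 1\) and \(n - 2m \to \infty\), the
Traitors' winning probability, minimised over all protocols, is
\((\theta^m/\sqrt n)^{1 + o(1)}\). As \(n \to \infty\) with \(n \geq 2m + 5\),
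it stays bounded away from zero if and only if \(m = \Omega(\sqrt n)\) and
\(1 - \theta = O(1/m)\).
\end{abstract}

\section{Introduction}

How large must a hidden minority be to defeat a majority that can outvote it?
The Mafia game, and its television descendant \emph{The Traitors}, give this
question a precise form. Each day all players vote to banish one of their
number, and each night the Traitors murder one of the Faithful. The Traitors
know who is who, and the Faithful must find every one of them before losing
their majority.

The accepted answer is a square-root law. Braverman, Etesami and Mossel
\cite{braverman2008} proved that, without detectives, the majority does best by
eliminating players at random, and that the two sides then have comparable
chances when the minority has size of order \(\sqrt n\). Yao \cite{yao2008} and
Migda\l{} \cite{migdal2010} refined the winning probability, and Wang
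\cite{wang2024} refined the play at tied votes. The law is also the reference
point for recent simulation studies \cite{huang2026}. It is proved under a team
objective, in which players do not mind being eliminated if their side wins.

Knight \cite{knight2026} studied the objective of the show, in which only
survivors win, and allowed the players no common source of randomness beyond
the tie-break. Knight's Vote-Left protocol brings the Faithful to within a few
percentage points of random elimination, and is part of an equilibrium when
there is one Traitor. That paper asks whether, with several Traitors, the
remaining gap can be closed in an equilibrium of the full game.

Under individual payoffs, however, random elimination is no longer the limit.
The proof of its optimality has every Traitor imitate a Faithful player, and a
Traitor who cares about surviving can be offered something better. In its
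simplest form, our protocol asks the Faithful to do the following:
\begin{enumerate}[itemsep=1pt,topsep=4pt]
\item on the first day vote for player 1, and invite each Traitor to confess by
voting instead for the next Traitor in the cyclic order;
\item banish players who have not confessed, starting with one whom a confessor
named, until every silent Traitor is found, and then banish the confessors
whose votes were false;
\item if every Traitor told the truth, let them win with a small probability
and otherwise banish them all; if some did not, let the truthful ones win.
\end{enumerate}

These rules place the Traitors in a prisoner's dilemma. Rewarding informers is
an old idea, studied for cartels \cite{motta2003,spagnolo2004}, for plea
bargains \cite{bargill2009,kalai2023} and for consensus protocols
\cite{ranchal2022}, and we borrow it from that literature. The difficulties
here come from the game. The Faithful have no suspects and no money. They can
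check a claim only by banishing someone, and can afford only a limited number
of mistakes. Each confession is a single vote, although there may be almost
\(n/2\) Traitors to identify.

\subsection*{Contributions and outline}

We give a banished Traitor the payoff \(\theta \in [0, 1]\) when their side
wins, so that \(\theta = 0\) is the objective of \cite{knight2026} and
\(\theta = 1\) that of \cite{braverman2008}. Let \(V_\theta(n, m)\) be the
infimum, over all protocols for the Faithful, of the largest winning
probability of Traitors who avoid dominated strategies.

First, we construct protocols under which truthful confession is dominant
(Theorem~\ref{thm:dominance}). They give \(V_0(n, m) = 0\) for \(m \geq 3\) and
\(n \geq 2m + 5\). Second, for \(m \geq 3\) and \(n \geq 2m + 7\) we obtain the
same outcome in a sequential equilibrium of the whole game
(Theorem~\ref{thm:equilibrium}), which answers Knight's question in this range.
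Third, we prove a lower bound for every protocol, and match it in the exponent
by having the Traitors confess through an error-correcting code. For fixed
\(0 < \theta < 1\) and \(n - 2m \to \infty\),
\[
\ln \frac{1}{V_\theta(n, m)} \sim m \ln \frac{1}{\theta} + \frac12 \ln n .
\]
Fourth, for \(n \geq 2m + 5\) we determine exactly when \(V_\theta(n, m)\)
tends to zero, allowing \(\theta\) to vary with \(n\)
(Theorem~\ref{thm:law}). For every fixed \(\theta < 1\) it does so uniformly
over \(m \leq (n - 5)/2\). Any fixed amount of self-interest therefore moves
the critical number of Traitors from order \(\sqrt n\) to \(n/2 - O(1)\).

Section~\ref{sec:model} sets out the model, Section~\ref{sec:amnesty} analyses
the protocol, and Section~\ref{sec:loyalty} proves the asymptotic results.
Section~\ref{sec:numerical} treats the televised configurations, and
Section~\ref{sec:discussion} the limits of the analysis.

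\section{Model}\label{sec:model}

We use the game \(\mathrm{TG}(n, m)\) of \cite{knight2026}. The players are
\(1, \dots, n\), and a uniformly random set of \(m\) of them are Traitors,
where \(1 \leq m < n/2\). The Traitors are told this set, and each Faithful is
told only their own role. Every day the survivors vote simultaneously, each for
another survivor, and the votes are published. A player with the most votes,
chosen uniformly in a tie, is banished and their role is announced. Every night
one Faithful is murdered; for definiteness, the first surviving Traitor chooses
the victim. The Faithful win when no Traitor remains, and the Traitors win once
they are as numerous as the Faithful. There is no other communication.

The \emph{margin} on a day is the number of Faithful minus the number of
Traitors at its start. Initially it is \(d = n - 2m\). A day and a night leave
it unchanged if a Traitor is banished, and lower it by two if a Faithful is
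banished. The Traitors thus win exactly when a Faithful is banished at a margin
of one or two.

\begin{assumption}[Loyalty]\label{ass:loyalty}
A player receives \(1\) if their side wins and they are still in the game. A
banished Traitor \(i\) receives their \emph{loyalty} \(\theta_i \in [0, 1]\) if
the Traitors win. All other payoffs are zero.
\end{assumption}

A \emph{protocol} tells each player how to vote when Faithful, as a function of
the public history, possibly using independent private randomisation. A
protocol and a set of Traitors define a finite game among the Traitors. A mixed
strategy in this game is \emph{dominated} if another does at least as well
against every profile of the other Traitors, and better against some.

\begin{definition}[Value against undominated play]
Let every Traitor have loyalty \(\theta\). For a given protocol, take the
supremum of the Traitor win probability over profiles of undominated
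strategies, and average it over the set of Traitors. The \emph{value}
\(V_\theta(n, m)\) is the infimum of this quantity over all protocols.
\end{definition}

Our protocols name a \emph{target} each day, for whom all other Faithful vote.
This leaves the remaining votes free to carry information.

\begin{lemma}[Control of the vote]\label{lemma:control}
Suppose that every Faithful other than the target votes for the target.
Whatever the other votes:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item the target is banished if they are a Traitor or the margin is at least
three;
\item a Traitor who receives no Faithful vote is not banished.
\end{enumerate}
\end{lemma}

\begin{proof}
Let there be \(f\) Faithful and \(g < f\) Traitors. A Traitor target receives
at least \(f\) votes, and anyone else at most \(g\). A Faithful target receives
at least \(f - 1 \geq g\) votes, and anyone else at most \(g + 1\), which is
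less than \(f - 1\) when \(f - g \geq 3\). A Traitor with no Faithful vote
receives at most \(g - 1\).
\end{proof}

\subsection{Baseline winning probability}

Write \(w(n, m)\) for the Traitor win probability when each banishment is
uniform. By \cite{migdal2010}, in the form given in \cite{knight2026}, we have
\(w(n, 0) = 0\), \(w(n, m) = 1\) for \(1 \leq n \leq 2m\), and otherwise
\begin{equation}\label{eq:migdal}
w(n, m) = \frac{n - m}{n}\, w(n - 2, m) + \frac{m}{n}\, w(n - 2, m - 1).
\end{equation}
We need an explicit lower bound, which follows from two processes used in
\cite{braverman2008} and \cite{yao2008}.

\begin{lemma}[Baseline]\label{lemma:baseline}
For \(n > 2m\) we have \(w(n, m) \geq m/(m + \sqrt n)\).
\end{lemma}

\begin{proof}
Let \((n_t, m_t)\) be the Markov chain described by~\eqref{eq:migdal}. One step
multiplies \(m_t\) by \(1 - 1/n_t\) in expectation, and \(m_t(m_t - 1)\) by
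\(1 - 2/n_t\). Hence \(m_t/\sqrt{n_t}\) is a submartingale and
\(m_t(m_t - 1)/n_t\) is a martingale. Let \(X\) be the final value of
\(m_t/\sqrt{n_t}\), which is positive with probability \(w = w(n, m)\), and put
\(a = m/\sqrt n\). Then \(\mathbb{E}X \geq a\), and
\(\mathbb{E}X^2 \leq a^2 + w\) because \(m_t \leq n_t\). The Cauchy--Schwarz
inequality gives \(a^2 \leq w(a^2 + w)\). Thus
\(w^2 \geq a^2(1 - w) \geq a^2(1 - w)^2\), and \(w \geq a/(1 + a)\).
\end{proof}

The matching upper bound in \cite{braverman2008} uses a joint random draw.
Votes alone suffice, because a banished player who proves to be Faithful has
cast a vote that everyone can trust.

\begin{proposition}[Relay]\label{prop:relay}
There is a protocol under which the Traitors win with probability at most
\(\sqrt6\, m/\sqrt n\), whatever they do.
\end{proposition}

\begin{proof}
A Faithful target votes for a uniformly random other survivor. Each day the
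target is the player who received the last vote of the most recently banished
Faithful. If there is no such player in the game, it is the first survivor.

For \(1 \leq j \leq J = \lceil d/2 \rceil\), let \(M_j\) be the number of
Traitors on the day of the \(j\)th banishment of a Faithful, or zero if there
is no such day. The margin on that day is \(d_j = d - 2(j - 1)\). Put
\(\Phi_j = M_j/\sqrt{d_j + 4M_j}\).

Suppose that \(j < J\) and \(M_j \geq 1\). Then \(d_j \geq 3\), so by
Lemma~\ref{lemma:control} the banished player is the target. Their vote is
uniform over \(N = d_j + 2M_j - 1\) players, and a Traitor who receives it is
banished the next day. Given the history at the start of the day, the mean of
\(M_{j+1}\) is therefore at most \(M_j(1 - 1/N)\). The function
\(x \mapsto x/\sqrt{d_{j+1} + 4x}\) is increasing and concave. Writing
\(A = d_j + 4M_j = N + 2M_j + 1\), the conditional mean of \(\Phi_{j+1}\) is
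at most
\[
\frac{M_j(1 - 1/N)}{\sqrt{A - 2 - 4M_j/N}} \leq \frac{M_j}{\sqrt A} = \Phi_j .
\]
On squaring, this inequality reduces to \(A \leq 2N\), which holds since
\(d_j \geq 3\). Hence \(\mathbb{E}\Phi_J \leq \mathbb{E}\Phi_1 \leq m/\sqrt n\).
If the Traitors win then \(M_J \geq 1\) and \(\Phi_J \geq 1/\sqrt6\), so
Markov's inequality completes the proof.
\end{proof}

\section{Confession and amnesty}\label{sec:amnesty}

\subsection{Strategy profile}

The target on the first day is player 1. Let \(T\) be the set of Traitors other
than player 1, so that \(|T|\) is \(m\) or \(m - 1\). A \emph{confessor} is a
player other than player 1 whose first vote is not for player 1. The
\emph{record} of a history consists of the first votes of players
\(2, \dots, n\), the sequence of banishments and murders with the roles
revealed, and the last vote of each Faithful banished after the first day.

\begin{definition}[Confession code]
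A \emph{code} specifies a vote
\(\phi_i(T) \in \{2, \dots, n\} \setminus \{i\}\) for every possible \(T\) and
every \(i \in T\). A member \(i\) of \(T\) is \emph{truthful} if their first
vote is \(\phi_i(T)\), \emph{silent} if it is for player 1, and a \emph{liar}
otherwise. The code also has a \emph{decoder}, which picks a surviving
non-confessor as a function of the record.

The code has \emph{radius} \(r\) and \emph{cost} \(b\) if the following holds
whenever no Faithful confesses and at most \(r\) members of \(T\) are not
truthful. If the decoder's pick is banished on each day from the second, then,
whatever the murders, at most \(b\) Faithful are picked before every silent
Traitor has been banished.
\end{definition}

The simplest code has the Traitors play Vote-Left among themselves.

\begin{observation}[Cyclic code]\label{obs:cyclic}
Let \(m \geq 3\), and let \(\phi_i(T)\) be the member of \(T\) that follows
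\(i\) in the cyclic order. The decoder picks the first surviving non-confessor
who received a confessor's first vote, or the first surviving non-confessor if
there is none. This code has radius one and cost zero: if one Traitor is silent
and the rest are truthful, the silent one is the only non-confessor named.
\end{observation}

Fix a code of radius \(r\) and cost \(b\) with \(n \geq 2m + 2b + 5\), and a
parameter \(0 < \rho < 1\). Define
\begin{equation}\label{eq:prices}
\delta = m \sqrt{\frac{2m + 4}{n - 2b - 2}}, \qquad
\bar p = \min\Bigl\{1, \frac{\delta}{1 - \rho}\Bigr\}, \qquad
p(D) = \bar p\, \rho^{\max\{r - D,\, 0\}} .
\end{equation}
The truthful Traitors will be pardoned with probability \(p(D)\) when \(D\)
members of \(T\) are not truthful. By telling the truth, a Traitor multiplies
this probability by at least \(\rho\), and becomes one of those pardoned.

\begin{definition}[Amnesty protocol]\label{def:amnesty}
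Each day every Faithful other than the target votes for the target. Except
where stated, a Faithful target votes for a uniformly random other surviving
non-confessor. The targets are chosen in five phases.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item \emph{Hearing.} On the first day the target is player 1, who votes for
player 2.
\item \emph{Search.} This phase lasts while the surviving Traitors outnumber
the confessors. Until \(b + 1\) Faithful have been banished in it, the target
is the decoder's pick. After that, the target is the player who received the
last vote of the most recently banished Faithful or, if that player has left
the game, the first surviving non-confessor.
\item \emph{Verdict.} The set \(T\) is now known: it consists of the confessors
and the Traitors banished in the search. Let \(D\) be the number of its members
who were not truthful. The liars are targeted in order.
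\item \emph{Lottery.} If the margin is at most two, a pardon is granted at
once. Otherwise the target for one day is the first surviving non-confessor.
With probability \(p(D)\) the target votes for the second surviving
non-confessor, which grants a pardon, and otherwise votes for the third.
\item \emph{Sentence.} After a pardon the target is always the first surviving
non-confessor. Without one it is always the first surviving confessor.
\end{enumerate}
\end{definition}

When the Faithful follow the protocol, every confessor is a Traitor and so
cannot be murdered. By Lemma~\ref{lemma:control}, a confessor is banished
exactly when targeted. Consequently a pardon guarantees that the remaining
confessors survive and win. If the lottery refuses a pardon, the margin is
still at least one, they are all banished, and the Faithful win.

\subsection{Deviation payoff analysis}

We say that the search \emph{fails} if a silent Traitor is in the game on a day
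with margin at most two, and that it \emph{succeeds} otherwise.

\begin{lemma}[Search]\label{lemma:search}
Suppose that the Faithful follow the amnesty protocol, and fix any pure
strategies for the Traitors.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item If at most \(r\) members of \(T\) are not truthful, or none is silent,
the search succeeds.
\item The search fails with probability at most \(\delta\).
\item Each silent Traitor is banished with probability at least \(1/n\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(y\) be the margin once \(b\) Faithful have been banished in the search.
It is \(d - 2b\) or \(d - 2b - 2\), according to the role of player 1, so
\(y \geq 3\) and \(y + 2m \geq n - 2b - 2\). Part~(i) now follows from the
definition of radius and cost.

Fix a silent Traitor \(i\). While \(i\) remains, the search continues, and the
Faithful banished from the \((b + 1)\)th onwards leave at margins
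\(x = y, y - 2, \dots\). If \(x \geq 3\), the Faithful banished is the target.
There are at most \(x + 2m\) players on that day, so, given the past, the
target votes for \(i\) with probability at least \(1/(x + 2m - 1)\). In that
case \(i\) is banished the next day, at margin \(x - 2 \geq 1\). Taking
\(x = y\) proves~(iii).

To remain until the margin is at most two, \(i\) must escape this vote for
every such \(x \geq 5\). Since \((1 - 1/(z - 1))^2 \leq (z - 2)/z\) for
\(z \geq 2\), the probability of this is at most
\[
\prod_{x} \Bigl(1 - \frac{1}{x + 2m - 1}\Bigr)
\leq \prod_{x} \sqrt{\frac{x + 2m - 2}{x + 2m}}
\leq \sqrt{\frac{2m + 4}{y + 2m}} \leq \frac{\delta}{m}.
\]
The second product telescopes, and the bound also holds when it is empty, as
then \(y \leq 4\). Summing over the silent Traitors proves~(ii).
\end{proof}

\begin{theorem}[Confession is dominant]\label{thm:dominance}
Suppose that the Faithful follow the amnesty protocol, with a code of radius
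\(r\) and cost \(b\) and with \(n \geq 2m + 2b + 5\).
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Let \(i \in T\) have \(\theta_i < \rho\). Fix pure strategies for the
other Traitors, under which \(D\) members of \(T \setminus \{i\}\) are not
truthful. Every truthful pure strategy gives \(i\) at least \(p(D)\). Every
other pure strategy gives at most \(p(D)\), and strictly less if \(i\) is
silent or if no member of \(T\) is silent.
\item If every Traitor has loyalty below \(\rho\), then every member of \(T\)
is truthful in every profile of undominated strategies, and in every correlated
equilibrium of the game among the Traitors. In each of these the Traitors win
with probability at most \(p(0) = \bar p\, \rho^r\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A truthful Traitor is banished only if the lottery is held and refuses a
pardon, and a Traitor who is never banished wins. This gives the lower bound
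\(p(D)\).

Now suppose that \(i\) is not truthful. If the search succeeds, \(i\) is
banished in the search or the verdict. The margin is then still at least three,
so the Traitors win only if the lottery grants a pardon. Given success, the
expected payoff of \(i\) is thus at most \(\theta_i\, p(D + 1)\).

\emph{Case 1 (\(D < r\), or no member of \(T\) is silent).} The search succeeds
by Lemma~\ref{lemma:search}(i), and
\(\theta_i\, p(D + 1) \leq (\theta_i/\rho)\, p(D) < p(D)\).

\emph{Case 2 (\(D \geq r\) and \(\bar p < 1\)).} Here
\(p(D) = p(D + 1) = \bar p\) and \(\delta = (1 - \rho)\bar p\). By
Lemma~\ref{lemma:search}(ii) the payoff is at most
\(\delta + \theta_i \bar p = (1 - \rho + \theta_i)\bar p < p(D)\).

\emph{Case 3 (\(D \geq r\) and \(\bar p = 1\)).} The payoff is at most
\(1 = p(D)\). If \(i\) is silent, it is at most \(1 - (1 - \theta_i)/n\) by
Lemma~\ref{lemma:search}(iii).

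(ii) By~(i), moving weight from an untruthful pure strategy to a truthful one
never lowers the payoff, and raises it when the others are truthful. Hence
undominated strategies are truthful. A correlated equilibrium never recommends
silence, which is strictly worse against every profile. As nobody is silent, it
never recommends a lie either. When all are truthful, the lottery is held on
the second day, unless the Faithful have already won, and grants a pardon with
probability \(p(0)\).
\end{proof}

The Faithful need to know only an upper bound on the loyalties, and a Traitor
needs no knowledge of the other Traitors' loyalties or plans. The statement
about correlated equilibria shows that a non-binding agreement made before the
first vote cannot help the Traitors.

So far the Faithful have been assumed to follow the protocol. As with the
punishments in \cite{knight2026}, their votes can be made self-enforcing,
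because no single voter can overturn a vote that is otherwise unanimous.

\begin{theorem}[Equilibrium of the whole game]\label{thm:equilibrium}
Let \(m \geq 3\), take a code of radius \(r \geq 1\) and cost \(b\) with
\(n \geq 2m + 2b + 7\), and let the loyalties be commonly known and below
\(\rho\). Then \(\mathrm{TG}(n, m)\) has a sequential equilibrium in which the
Faithful follow the amnesty protocol on every day with at least five players,
every member of \(T\) is truthful, and the Traitors win with probability
\(p(0)\). If \(n\) is even, it can be chosen so that the conclusions of
Theorem~\ref{thm:dominance} hold against its Faithful strategies.
\end{theorem}

The proof, which also extends the protocol to histories in which a Faithful has
deviated, is in Appendix~\ref{app:equilibrium}. With the cyclic code and zero
loyalty, the theorem gives equilibria in which the Faithful win with
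probability arbitrarily close to one, for all \(m \geq 3\) and
\(n \geq 2m + 7\).

\section{Traitor loyalty}\label{sec:loyalty}

Against loyalty \(\theta\), each unit of radius lowers the Traitor win
probability by a factor of almost \(\theta\). We first show that no protocol
can gain more than this factor per Traitor, and then construct codes whose
radius is close to \(m\).

\subsection{A lower bound for every protocol}

The argument combines the imitation strategy of \cite{braverman2008} with a
standard step from implementation in undominated strategies \cite{jackson1992}.

\begin{proposition}[Lower bound]\label{prop:lower}
For \(n > 2m\) and \(0 \leq \theta \leq 1\) we have
\(V_\theta(n, m) \geq \theta^m\, w(n, m)\).
\end{proposition}

\begin{proof}
Fix a protocol. Let \(\mu_i\) be the strategy in which Traitor \(i\) votes as
they would if Faithful, and chooses victims uniformly. If every Traitor does
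this, each public history has the same probability under every set of Traitors
consistent with the roles it reveals. Given the history and the current day's
votes, the surviving Traitors are therefore a uniform subset of the survivors
of the appropriate size. Their win probability, averaged over the set of
Traitors, is \(w(n, m)\).

Now fix the set of Traitors. The mixed strategies of \(i\) that do at least as
well as \(\mu_i\) against every profile form a non-empty compact set. Choose
\(\sigma_i\) in it to maximise the payoff against the uniform distribution on
the others' pure profiles. A strategy dominating \(\sigma_i\) would lie in the
same set and have a larger payoff, so \(\sigma_i\) is undominated.

Switch the Traitors from \(\mu_i\) to \(\sigma_i\) one at a time, and let
\(W_k\) be their win probability after \(k\) switches. The \(k\)th Traitor
receives at least \(\theta W_{k-1}\) before switching, receives at most \(W_k\)
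afterwards, and does not lose by the switch. Hence
\(W_k \geq \theta W_{k-1}\), and \(W_m \geq \theta^m W_0\). Averaging over the
set of Traitors gives the result.
\end{proof}

\subsection{Codes of large radius}

A radius close to \(m\) requires a small fraction of the Traitors to expose all
the rest. One vote carries about \(\log_2 n\) bits, which is in general too
little for them to identify \(T\). The Faithful, however, need only a set that
contains \(T\) and is small enough to banish, and such a set can be described
with \(O(m)\) bits. We spread these bits over the votes with a Reed--Solomon
code \cite{reed1960}. Liars may make several descriptions plausible. A standard
list-decoding count (see \cite{goldreich2000}) bounds their number, and
banishments then rule out the false ones.

\begin{proposition}[Block code]\label{prop:code}
Let \(n \geq 2m + 5\), \(b = \lfloor (n - 2m - 5)/4 \rfloor\) and
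\(h = \lfloor \log_2 (n - 2) \rfloor\). There is a code of cost \(b\) and
radius \(r \geq 0\) with
\begin{equation}\label{eq:radius}
r \geq m - 3 - \frac{m}{b + 2} - \frac{26\, m}{\sqrt h}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Blocks.} Put \(s = \max\{1, \lfloor b/(2m) \rfloor\}\), and divide
\(\{2, \dots, n\}\) into \(B = \lceil (n - 1)/s \rceil\) blocks of at most
\(s\) players. We have \(n - 1 \leq 2m + 4b + 7\) and
\(s \geq \max\{1, b/(4m)\}\), so \(B \leq 18m + 7 \leq 25m\). A \emph{pattern}
is a set of blocks, and the \emph{true pattern} is the set of blocks that meet
\(T\).

\emph{Votes.} Let \(q = 2^h\), so that \(q \leq n - 2\) and \(n - 1 \leq 2q\),
and let \(\kappa = \lceil B/h \rceil\). As \(2^B \leq q^\kappa\), we can assign
to the patterns distinct polynomials over \(\mathbb{F}_q\) of degree less than
\(\kappa\). Give each player \(i \geq 2\) a point \(a_i \in \mathbb{F}_q\),
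using each point at most twice, and identify \(\mathbb{F}_q\) with \(q\) of the
\(n - 2\) votes by which \(i\) can confess. A pattern \emph{agrees} with a
confessor \(i\) if their first vote is the value of its polynomial at \(a_i\).
Let \(\phi_i(T)\) be the vote that agrees with the true pattern.

\emph{The list.} Set
\[
\ell = \min\bigl\{b + 1,\; m,\; \lfloor \sqrt h \rfloor\bigr\}, \qquad
k = \Bigl\lfloor \frac{m}{\ell + 1} + \ell(\kappa - 1) \Bigr\rfloor + 1, \qquad
r = \max\{0,\, m - 1 - k\},
\]
and list, in a fixed order, the patterns that agree with at least \(k\)
confessors. If there are at most \(m\) confessors, the list has at most
\(\ell\) entries. Indeed, two of the polynomials coincide at no more than
\(\kappa - 1\) points, so at most \(2(\kappa - 1)\) confessors agree with both.
By inclusion and exclusion, \(\ell + 1\) entries would require at least
\[
(\ell + 1)k - \binom{\ell + 1}{2}\, 2(\kappa - 1)
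= (\ell + 1)\bigl(k - \ell(\kappa - 1)\bigr) > m
\]
confessors.

\emph{The decoder.} It takes the listed patterns in turn. For each it goes
through the blocks in order, picking their surviving non-confessors one at a
time. On finishing a block that contains neither a confessor nor a banished
Traitor, it abandons that pattern. If the list runs out, it picks the first
surviving non-confessor.

\emph{Radius and cost.} Suppose that no Faithful confesses and that at most
\(r\) members of \(T\) are not truthful. If \(r = 0\), nobody is silent and
there is nothing to prove. Otherwise at least \(m - 1 - r = k\) Traitors are
truthful, so the true pattern is listed. It is never abandoned, and once it is
finished every silent Traitor has been banished. Each of the at most
\(\ell - 1\) earlier patterns leads the decoder into at most one block disjoint
from \(T\). The blocks that meet \(T\) contain at most \(m(s - 1)\) Faithful in
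total. The number of Faithful picked is therefore at most
\(m(s - 1) + (\ell - 1)s\). This is \(\ell - 1 \leq b\) if \(s = 1\), and at
most \(2ms \leq b\) if \(s \geq 2\).

Finally, \(m/(\ell + 1) \leq m/(b + 2) + 1 + m/\sqrt h\) and
\(\ell(\kappa - 1) \leq \sqrt h\, B/h \leq 25m/\sqrt h\), which
gives~\eqref{eq:radius}.
\end{proof}

\subsection{The optimal winning probability}

\begin{theorem}[Value of the game]\label{thm:law}
Let \(n \geq 2m + 5\) throughout.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item If \(m \geq 3\), then \(V_\theta(n, m) \leq \theta\). In particular
\(V_0(n, m) = 0\).
\item For fixed \(0 < \theta < 1\), as \(n - 2m \to \infty\),
\[
\ln \frac{1}{V_\theta(n, m)}
= (1 + o(1)) \Bigl( m \ln \frac1\theta + \frac12 \ln n \Bigr).
\]
\item Let \(n \to \infty\), with \(m\) and \(\theta \in [0, 1]\) depending
arbitrarily on \(n\). Then \(V_\theta(n, m) \to 0\) if and only if
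\(\theta^m \min\{1, m/\sqrt n\} \to 0\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The case \(\theta = 1\) is trivial. Otherwise apply
Theorem~\ref{thm:dominance} to the cyclic code and let \(\rho\) decrease to
\(\theta\).

(ii) Use the block code. Its cost satisfies \(n \geq 2m + 2b + 5\) and
\(n - 2b - 2 \geq n/2\), so \(\delta \leq 4m^{3/2}/\sqrt n\).
Proposition~\ref{prop:lower} and Lemma~\ref{lemma:baseline} give the first
inequality below. Theorem~\ref{thm:dominance}, with \(\rho\) decreasing to
\(\theta\), gives the second:
\begin{equation}\label{eq:sandwich}
\frac12 \cdot \frac{\theta^m}{\sqrt n} \;\leq\; V_\theta(n, m)
\;\leq\; \frac{4m^{3/2}}{1 - \theta} \cdot \frac{\theta^{r}}{\sqrt n}.
\end{equation}
As \(n - 2m \to \infty\), both \(b\) and \(h\) tend to infinity, so
\(m - r \leq 3 + o(m)\) by~\eqref{eq:radius}. Also \(\ln m = o(m + \ln n)\).
Taking logarithms proves the claim.

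(iii) Proposition~\ref{prop:lower} and Lemma~\ref{lemma:baseline} give
\(V_\theta(n, m) \geq \frac12 \theta^m \min\{1, m/\sqrt n\}\), which proves
necessity. For sufficiency, by passing to subsequences we may assume either
that \(m/\sqrt n \to 0\) or that \(m/\sqrt n\) is bounded away from zero. In
the first case Proposition~\ref{prop:relay} applies. In the second,
\(\theta^m \to 0\) and \(m \to \infty\). Eventually \(\theta < 1\) and, since
\(b \geq 0\) and \(h \to \infty\), \eqref{eq:radius} gives \(r \geq m/3\).
Theorem~\ref{thm:dominance} then gives
\(V_\theta(n, m) \leq \theta^{m/3} \to 0\).
\end{proof}

By~(iii), the value stays bounded away from zero exactly when
\(m = \Omega(\sqrt n)\) and \(1 - \theta = O(1/m)\). For fixed \(\theta < 1\)
the quantity \(m\theta^m\) is bounded, so the value tends to zero uniformly
over \(m \leq (n - 5)/2\).

\begin{remark}[A few self-interested Traitors suffice]
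Fix \(\gamma > 0\) and \(\rho < 1\), and let \(m\) and \(n - 2m\) tend to
infinity. Suppose only that \(\gamma m\) Traitors have loyalty below \(\rho\)
and avoid dominated strategies, while the others behave arbitrarily. With the
block code, Theorem~\ref{thm:dominance}(i) shows that at most
\((1 - \gamma)m\) members of \(T\) are not truthful. This is eventually less
than \(r\), so the search succeeds, and the Traitors win with probability at
most \(\rho^{\gamma m - o(m)}\).
\end{remark}

\section{Numerical evaluation}\label{sec:numerical}

The six televised configurations considered in \cite{knight2026} all have
\(m \geq 3\) and \(n \geq 2m + 7\). With the cyclic code they have
\(\delta > 1\), so \(p(0) = \rho\) and \(p(D) = 1\) for \(D \geq 1\).

Take \((22, 3)\), with players 5, 12 and 20 as Traitors. If they vote for 12,
20 and 5 respectively, each wins with probability \(\rho\). If player 12 stays
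silent, the vote of player 5 exposes them and they are banished on the second
day. The other two are pardoned, and player 12 receives only
\(\theta_{12} < \rho\).

Table~\ref{tab:televised} compares the protocols under the payoffs of
\cite{knight2026}. The Faithful win between 11\% and 34\% of games under
Vote-Left with its switch to random voting, and 99\% in the equilibrium of
Theorem~\ref{thm:equilibrium} with \(\rho = 0.01\). Taking \(\rho = 0.61\)
instead, the same rules beat random elimination in all six configurations for
any loyalties up to \(0.6\).

\begin{table}[htbp]
\centering
\caption{Traitor win probability at zero loyalty. The values for Vote-Left and
random elimination are from Table~1 of \cite{knight2026}.}
\label{tab:televised}
\smallskip
\begin{tabular}{@{}cccc@{}}
\toprule
\((n, m)\) & Vote-Left with switch & Random elimination &
Amnesty, \(\rho = 0.01\) \\
\midrule
(20,\,3) & 0.800 & 0.776 & 0.010 \\
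(22,\,3) & 0.776 & 0.752 & 0.010 \\
(24,\,3) & 0.753 & 0.731 & 0.010 \\
(25,\,3) & 0.659 & 0.625 & 0.010 \\
(22,\,4) & 0.889 & 0.864 & 0.010 \\
(25,\,4) & 0.797 & 0.754 & 0.010 \\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The results rest on the two sides having different powers of commitment. If the
Traitors could bind themselves to imitate the Faithful, their side would win
with probability \(w(n, m)\) against any protocol. The Faithful, for their
part, must honour a pardon that they would jointly prefer to withdraw.
Theorem~\ref{thm:equilibrium} protects the pardon against single deviations,
but not against a coalition of the Faithful. It also uses the indifference of a
Faithful target, who is banished however they vote, to carry out the random
draws.

For odd \(n\), the pardon of a lone Traitor ends on a day with three players,
where single votes matter. The equilibrium of Theorem~\ref{thm:equilibrium}
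never reaches such a day, but the dominance argument needs that pardon to be
honoured. For odd \(n\) we therefore prove dominance only against Faithful who
are committed to the protocol on this last day.

Three questions remain. The bounds~\eqref{eq:sandwich} agree in the exponent,
and we do not know whether \(V_\theta(n, m)\) is within a constant factor of
\(\theta^m w(n, m)\). We have not determined the value for initial margins
below five. Finally, Assumption~\ref{ass:loyalty} follows \cite{knight2026} in
giving every surviving winner the same payoff. If the winners divide a fixed
prize, a pardon is worth less to each Traitor, while the banishment of a
partner becomes a gain, and the schedule~\eqref{eq:prices} would have to be
reconsidered.

\section{Conclusion}

The Faithful have no information of their own, but they can obtain it from the
Traitors in return for a small chance of a pardon. Against purely
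self-interested Traitors, with \(m \geq 3\) and \(n \geq 2m + 5\), that chance
can be arbitrarily small. Against Traitors of fixed loyalty \(0 < \theta < 1\)
who avoid dominated strategies, the Faithful must concede a winning probability
of \((\theta^m/\sqrt n)^{1 + o(1)}\) as the margin grows, and need concede no
more. The square-root law survives only for a minority whose members are almost
indifferent to their own survival, or who can bind one another to silence.

\appendix

\section{Proof of Theorem~\ref{thm:equilibrium}}\label{app:equilibrium}

Strategies and beliefs are \emph{consistent} if they are a limit of completely
mixed strategies and the beliefs given by Bayes' rule \cite{kreps1982}. In a
finite game with perfect recall, a consistent pair is a sequential equilibrium
if no player gains by changing their action at a single information set
\cite{hendon1996}. We prescribe most moves, obtain the others from a fixed
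point, and check this condition. A day with at most four players has one
Traitor and its banishment settles all payoffs, so we treat it as the end of
the game.

\paragraph{Prescribed moves.} Call a record \emph{regular} if it can arise, for
some set of Traitors and some behaviour on their part, when the Faithful follow
the protocol. At any other record, let the target be the first surviving
confessor, or the first survivor if there is none, and let the target vote for
the first other survivor. The extended protocol depends only on the record. We
prescribe the following.
\begin{enumerate}[label=(P\arabic*),leftmargin=2.8em,itemsep=2pt,topsep=2pt]
\item On the first day the members of \(T\) are truthful, and everyone else
votes as in the protocol.
\item On later days with at least five players, everyone votes as the extended
protocol asks of a Faithful in their position, whatever their true role.
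\item On the first night, if player 1 was banished and the confessors are
exactly the members of \(T\) and one Faithful, that Faithful is murdered.
\item On a day with four players, at a regular record at which the search has
ended, exactly one confessor survives. Each Faithful non-confessor votes as in
the protocol, and so does the confessor if they are a Traitor.
\end{enumerate}
All other moves are \emph{free}.

\paragraph{Free moves and beliefs.} Let \(0 < \varepsilon < 1/n\), and let
\(K = n^2 + 1\), which exceeds the number of moves in any play. Replace each
prescribed move by a uniformly random one with probability \(\varepsilon\). For
the first vote of a Faithful other than player 1, use probability
\(\varepsilon^K\) instead. Assign the free moves to separate agents, one for
each player, initial information of that player, and record. Each agent has
that player's payoff and must give every action probability at least
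\(\varepsilon\). By Nash's theorem this game among the agents has an
equilibrium, which defines a completely mixed profile in
\(\mathrm{TG}(n, m)\).

Consider any decision. The past votes omitted from the record are the first
vote of player 1 and votes governed by~(P2). Their probabilities, like those of
tie-breaks, do not depend on the roles. A player's posterior on the roles is
therefore the same given the whole public history as given the record. Future
play depends only on the roles and the record, so the expected payoff of each
action is also the same. Let \(\varepsilon \to 0\) along a sequence on which
strategies and beliefs converge. The limit is consistent, and by continuity
every free move is optimal in it. It remains to check the prescribed moves.

\paragraph{Moves (P2).} After any single deviation the target has at least
three votes and everyone else at most two. The target is banished and the
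record is unaffected, unless the deviator is a Faithful target, who receives
zero however they vote.

\paragraph{Move (P3).} There are more confessors than surviving Traitors, so
the record is irregular and stays so. The confessors are banished in turn. At
most one is Faithful, so the margin stays at least \(d - 4 \geq 3\), and every
day has at least five players. The Traitors lose whichever victim is chosen.

\paragraph{Moves (P4).} Since the record is regular and the search has ended,
the record is explained by an assignment of roles in which every confessor is a
Traitor and every surviving non-confessor is Faithful. Under this assignment it
has probability at least a positive constant times \(\varepsilon^{K - 1}\).
Under any assignment with a Faithful confessor it has probability at most
\(\varepsilon^K\). In the limit, each Faithful non-confessor is thus certain
that the surviving confessor \(x\) is the Traitor.

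Suppose that \(x\) is the Traitor. If \(x\) is the target, the prescribed votes
give each Faithful a certain win, and \(x\) cannot prevent it. If not, then
after any single deviation the target has at least two votes and \(x\) at most
one, so \(x\) wins regardless. In neither case does a deviation gain.

\paragraph{Moves (P1).} After any single deviation player 1 has at least
\(n - m - 2\) votes and everyone else at most \(m + 2\), so player 1 is
banished. The vote of player 1 does not enter the record. Any other Faithful
who deviates is murdered by~(P3) and receives zero.

If every member of \(T\) is truthful, the lottery is held at margin at least
five. A refusal leaves a margin of at least three, and a pardon leaves
\(|T| \geq 2\) Traitors. Either way every remaining day has at least five
players, so (P2) carries out the sentence. The Traitors win with probability
\(p(0)\), and each member of \(T\) receives \(p(0)\).

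If one member \(i\) of \(T\) deviates, then \(D = 1 \leq r\). The search and
verdict banish \(i\) and end at margin at least \(d - 2b - 2 \geq 5\). If the
lottery refuses a pardon, the margin is at least three and (P2) banishes the
remaining Traitors. Hence \(i\) receives at most \(\theta_i\, p(1) < p(0)\).
The limit is therefore a sequential equilibrium.

\paragraph{Even \(n\).} Let the Faithful use these strategies against arbitrary
Traitors. No day has three players, so by (P1), (P2) and (P4) they follow the
protocol except possibly on a four-player day during the search. On such a day
the only Traitor is silent, nobody has confessed, and the search has already
failed. The day thus affects neither the payoff of a truthful Traitor nor parts
(i) and (ii) of Lemma~\ref{lemma:search}. It does not affect part~(iii) either,
since now \(y \geq 5\) and the banishment used there takes place at margin
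\(y - 2 \geq 3\). The proof of Theorem~\ref{thm:dominance} applies unchanged.
\qed

\end{document}
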